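# A forbidden band of truncation levels for the local Gaussian cross-spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Gaussian cross-spectrum is estimated by a lag-window sum of local correlations, with truncation level $m$ and bandwidth $b$. The available central limit theorem requires $m^\delta b\to0$, where $\delta\ge2$ depends on the mixing rate. This paper shows how far that requirement can be relaxed. The setting is a compactly supported product kernel, mixing coefficients $O(j^{-A})$ with $A>2$, uniform regularity conditions on the densities, and $m=o(nb^6)$. The estimate is centred at its population version.

For known margins, the exponent $\delta$ can be halved, and it cannot be reduced further. At nonzero frequencies the admissible values of $m$ need not form an interval. When $A>4$, every truncation level gives the same explicit normal limit. When $2<A<4$, this limit holds below and above an explicit band of truncation levels, while a single time series violates it under every centring for all power-law tunings inside the band (provided $m^{A+1}\le n^{1-c}$ for some $c>0$ when $A<3$). At frequency zero and at points off the axes, normalising the margins by ranks can improve the rate of convergence, even for Gaussian white noise.

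## 1 Introduction

The local Gaussian cross-spectrum describes, frequency by frequency, how two time series interact near a chosen point $v$. It was introduced in Jordanger and Tjøstheim [2023], hereafter JT23, as an extension of the univariate theory in Jordanger and Tjøstheim [2022]. Its estimate combines $2m+1$ local Gaussian correlations, each computed with bandwidth $b$ from a sample of size $n$.

Theorem 2.1 of JT23 states asymptotic normality at the rate $\sqrt{nb^6/m}$. Its assumptions include

$$m^\delta b\to0,\qquad \delta=\max\Big\{2,\frac{\nu(a+1)}{\nu(a-1)-2}\Big\},\tag{1.1}$$

where $\sum_j j^a\alpha(j)^{1-2/\nu}<\infty$ for the strong mixing coefficients $\alpha(j)$. If $\alpha(j)\asymp j^{-A}$, the infimum of $\delta$ over the choices with a positive denominator is

$$\delta_A=\max\{2,A/(A-2)\}.$$

Condition (1.1) limits the frequency resolution in terms of the bandwidth, however long the sample is. It is therefore of interest to know which part of it is needed.

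**The forbidden band:** Let $b$ be a negative power of $n$, let $m\approx b^{-\kappa}$, and suppose that $m/(nb^6)$ tends to zero polynomially. Consider a nonzero frequency, a compactly supported kernel, and the regularity conditions of Section 2.3. For $A>4$, the centred estimate is asymptotically normal for every $\kappa$. For $2<A<4$, this is true when $\kappa\notin[\kappa_-,\kappa_+]$, where

$$\kappa_-=2-\frac4A,\qquad \kappa_+=\begin{cases}2/(A-2),&2<A\le3,\\ 12/A-2,&3\le A<4.\end{cases}\tag{1.2}$$

For $\kappa_-<\kappa<\kappa_+$, an example shows that the rate itself fails. When $A<3$ the example needs $m^{A+1}\le n^{1-c}$ for some $c>0$, which the assumptions of JT23 imply. For instance, when $A=3$, condition (1.1) allows $\kappa<1/3$. The limit actually holds for $\kappa<2/3$, can fail for $2/3<\kappa<2$, and holds again for $\kappa>2$.

**The zero frequency:** A second obstruction is present even for Gaussian white noise. At points off the axes, the estimated local correlations share an error that comes from the marginal samples. With known margins it matters as soon as $mb$ does not tend to zero. With ranks it first matters when $m^2b/n$ does not tend to zero. Together, the two obstructions show that for known margins the optimal exponent in (1.1) is exactly $\delta_A/2$.

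**Earlier work:** The local Gaussian correlation is due to Tjøstheim and Hufthammer [2013], and rests on the local likelihood of Hjort and Jones [1996]. The closest results are the two spectral papers above, which give sufficient conditions only. Sufficient conditions for ordinary spectral estimates under strong mixing are given in Rosenblatt [1984], and consistency of spectral estimates based on rare events is treated in Davis and Mikosch [2009] and Mikosch and Zhao [2014]. The disappearance of serial dependence from the limits of kernel estimates is classical, see Robinson [1983] and Hart [1996]. Rare long sojourns are a standard source of counterexamples under mixing, see Davydov [1973] and Doukhan et al. [1994], and that idea is used here too.

Ranks leave the limits of the copula periodograms in Dette et al. [2015] unchanged, and they can reduce the limiting covariance of an empirical copula [Genest and Segers, 2010]. For a single local Gaussian correlation, the simulations in Deep and Deep [2026] show almost no difference between ranks and known margins. The effect found below changes the rate, and it arises from the summation over lags.

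**An overview of the paper:** Section 2 gives the definitions and the theorems. Section 3 presents the examples, and Section 4 concludes. The theorems are proved in Appendix A, using the estimates in Appendix B.

## 2 Definitions

The point $v=(v_1,v_2)$ and the frequency $\omega$ are fixed. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_v=\phi(v_1)\phi(v_2)$. The letters $c$ and $C$ denote positive constants that do not depend on $n,m,b$ or the lag.

### 2.1 The local Gaussian correlation

Let $k$ be an even Lipschitz probability density that vanishes outside $[-1,1]$, with moments $\mu_2$ and $\mu_4$. Put $K(w)=k(w_1)k(w_2)$ and $K_b(z)=b^{-2}K(z/b)$. For a probability measure $G$ on $\mathbb R^2$, let $\rho_b[G]$ be the correlation of the bivariate Gaussian density $\psi$ that minimises

$$\int K_b(z-v)\psi(z)\,dz-\int K_b(z-v)\log\psi(z)\,G(dz).\tag{2.1}$$

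All five parameters of $\psi$ are free. Put $\rho_b[G]=0$ if there is no unique minimiser.

Let $e_0=1$, $e_1(u)=u$, $e_2(u)=u^2-\mu_2$ and $k_i=ke_i/\int ke_i^2$. Define

$$U_i(x)=k_i\Big(\frac{x-v_1}{b}\Big),\qquad V_j(y)=k_j\Big(\frac{y-v_2}{b}\Big),$$

$$J_b[G]=\Big(b^{-2-i-j}\int U_i(x)V_j(y)\,G(dx,dy)\Big)_{i+j\le2}\in\mathbb R^6.$$

Note that $\int k_i(u)u^l\,du$ is $0$ for $l<i$ and $1$ for $l=i$. If $G$ has a $C^2$ density $g$, it follows that $J_b[G]$ converges as $b\to0$ to the *Taylor vector* $\big(\partial_1^i\partial_2^jg(v)/(i!j!)\big)_{i+j\le2}$.

Every Gaussian density can be written, with $p\in\mathbb R^2$ and $P$ positive definite, as

$$\log\psi(v+z)=\ell(p,P)+p'z-\tfrac12z'Pz,\qquad \ell(p,P)=\tfrac12\log\det P-\tfrac12p'P^{-1}p-\log2\pi.$$

For symmetric $2\times2$ matrices, put $\|M\|^2=\gamma(M_{11}^2+M_{22}^2)+2M_{12}^2$, where $\gamma=(\mu_4-\mu_2^2)/(2\mu_2^2)$.

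**Definition 2.1.** For $J\in\mathbb R^6$ with $J_{00}>0$, let $p_J$ and $H_J$ be the gradient and the Hessian at the origin of $\log\sum J_{ij}z_1^iz_2^j$. The vector $J$ is *regular* if $\|P+H_J\|^2$ has a unique minimiser on the surface $\{P\succ0:\ell(p_J,P)=\log J_{00}\}$, and its second derivative along the surface is positive definite there.

**Lemma 2.1.** *There is a function $R$ such that $\rho_b[G]=R(J_b[G],b)$, and the following holds.*

1. *If $J^*$ is regular, then (2.1) has a unique minimiser when $(J_b[G],b)$ is close to $(J^*,0)$, and $R$ extends smoothly to a neighbourhood of $(J^*,0)$. The regular vectors form an open set that contains the Taylor vectors of all Gaussian densities.*
2. *Let $J^0$ be the Taylor vector of $\phi\otimes\phi$, and let $(c_{ij})=\nabla_JR(J^0,0)$. With $\Lambda=\{(1+v_1^2)^2+(1+v_2^2)^2\}/\gamma+2v_1^2v_2^2$,*

$$c_{11}=\frac{\Lambda-2v_1^2v_2^2}{\phi_v\Lambda},\qquad c_{20}=-\frac{2v_1v_2(1+v_1^2)}{\phi_v\Lambda},\qquad c_{02}=-\frac{2v_1v_2(1+v_2^2)}{\phi_v\Lambda}.$$

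*Proof.* Put $L(w)=\log\psi(v+bw)$, $J=J_b[G]$ and $g^J(w)=\sum b^{i+j}J_{ij}e_i(w_1)e_j(w_2)$. The products $e_i(w_1)e_j(w_2)$ are orthogonal in $L^2(K)$ and $L$ is quadratic, so (2.1) equals $\int K(e^L-Lg^J)$. It thus depends on $G$ only through $J$.

For $(J,b)$ near $(J^*,0)$, the function $g^J$ is positive on $[-1,1]^2$, and

$$\log g^J(w)=\log J_{00}+bp_J'w+b^2\zeta(w;J,b).$$

Here $\zeta$ is smooth, also at $b=0$, where it equals $\frac12w'H_Jw$ plus a constant. Substitute $p=p_J+bu$ and $\ell(p,P)=\log J_{00}+b^2u_0$. Up to an additive constant, (2.1) becomes $b^4$ times

$$\int Kg^J\,b^{-4}\big(e^{b^2y}-1-b^2y\big),\qquad y(w)=u_0+u'w-\tfrac12w'Pw-\zeta(w;J,b).\tag{2.2}$$

This is to be minimised over $(u_0,u,P)$, subject to $P\succ0$ and $\ell(p_J+bu,P)=\log J_{00}+b^2u_0$.

The objective and the constraint are smooth through $b=0$, and $\partial_P\ell\ne0$. At $b=0$ the objective is $\frac12J_{00}\int Ky^2$. Minimising it over $(u_0,u)$ leaves a positive multiple of $\|P+H_J\|^2$. The limiting problem therefore has a unique, nondegenerate minimiser.

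The objective (2.2) is convex, and it converges locally uniformly to a coercive quadratic as $(J,b)\to(J^*,0)$. Its sublevel sets are hence uniformly bounded. On bounded sets the constraint keeps $\det P$ away from zero, and there are feasible points close to the limiting minimiser. Minimisers thus exist, and they converge to the limiting one. The implicit function theorem, applied to the Lagrange equations, now gives uniqueness, smoothness and openness, with $R=-P_{12}/\sqrt{P_{11}P_{22}}$. For a Gaussian density, $-H_J$ lies on the surface, so $J$ is regular.

For the second item, keep $J_{00},J_{10},J_{01}$ fixed at their values in $J^0$. The surface is then fixed, and it contains $-H_{J^0}=I$. Its tangent plane at $I$ is $\{M:\operatorname{tr}(NM)=0\}$ with $N=I+vv'$. A normal vector for $\|\cdot\|$ has entries $N_{11}/\gamma$, $N_{22}/\gamma$, $N_{12}$ and squared length $\Lambda$. The derivative of the nearest-point map is the orthogonal projection on the tangent plane, so

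$$dR=dH_{12}-N_{12}\operatorname{tr}(N\,dH)/\Lambda.$$

Finally, $(dH_{11},dH_{12},dH_{22})=(2\,dJ_{20},\,dJ_{11},\,2\,dJ_{02})/\phi_v$. ∎

### 2.2 The local Gaussian cross-spectrum and its estimation

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary with standard normal margins, as it is after the normalisation in JT23. Let $g_h$ be the density of $(X_{t+h},Y_t)$. With $\rho_v(h)=\lim_{b\to0}\rho_b[g_h]$, the local Gaussian cross-spectrum is $f(\omega)=\sum_h\rho_v(h)e^{-2\pi\mathrm i\omega h}$ when the sum converges absolutely.

Let $\lambda:[-1,1]\to[0,1]$ be an even Lipschitz lag window with $\lambda(0)=1$. The population version of the estimate is

$$f_{m,b}(\omega)=\sum_{|h|\le m}\lambda(h/m)\,\rho_b[g_h]\,e^{-2\pi\mathrm i\omega h}.$$

Replacing $g_h$ by the empirical distribution of the $n-|h|$ observed pairs gives the *known-margins estimate* $\tilde f(\omega)$. Using $\Phi^{-1}(\text{rank}/(n+1))$ in place of each observation gives the *rank estimate* $\hat f(\omega)$. JT23 states its theory for the former and computes with the latter. Put

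$$\varepsilon_n=\frac{m}{nb^6},\qquad \tilde Z=\frac{\tilde f(\omega)-f_{m,b}(\omega)}{\sqrt{\varepsilon_n}},\qquad \hat Z=\frac{\hat f(\omega)-f_{m,b}(\omega)}{\sqrt{\varepsilon_n}}.$$

JT23 centres at $f(\omega)$, but that requires a separate bias condition. For example, take the Tukey–Hanning window and a Gaussian series whose only nonzero cross-correlation is at lag one. Then $|f_{m,b}-f|\asymp m^{-2}$, and the requirements $nb^{10}\to\infty$ and $m^2b\to0$ of JT23 make this larger in order than $\sqrt{\varepsilon_n}$. The negative results below hold for every deterministic centring.

### 2.3 Assumptions

**Assumption 2.1.** For some $A>2$, the time series has the following properties.

1. $\alpha(j)\le Cj^{-A}$ for $j\ge1$.
2. Every collection of at most four distinct variables among the $X_t$ and $Y_t$ has a joint density bounded by $C$.
3. On a neighbourhood of $v$, the $g_h$ and their derivatives up to order two are uniformly bounded and equicontinuous. The Taylor vector of each $g_h$ is regular.

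Compared with JT23, the bounds are uniform over the lags, and a second derivative is required since $\rho_v(h)$ depends on it. Regularity takes the place of the assumption that the local fits are unique.

**Assumption 2.2.** As $n\to\infty$, one has $b\to0$, $m\to\infty$ and $\varepsilon_n\to0$.

The last requirement only says that the normalising factor diverges.

### 2.4 Convergence theorems and lower bounds

The results are governed by

$$\Delta=\frac1{mb^2}\sum_{r=1}^\infty\min(r,m)^2\min(b^4,r^{-A}).$$

Splitting the sum at $m$ and at $r_0=b^{-4/A}$ gives

$$\Delta\asymp\begin{cases}mb^{2-4/A},&m\le r_0,\\ b^{2-12/A}/m,&m>r_0,\ A>3,\\ \{1+\log(m/r_0)\}/(mb^2),&m>r_0,\ A=3,\\ m^{2-A}b^{-2},&m>r_0,\ A<3.\end{cases}\tag{2.3}$$

In all cases $\Delta\le Cmb^{2-4/A}$. If $A>4$, then $\Delta\le Cb^{2-8/A}\to0$ for every choice of $m$. Define also

$$\Psi(w)=\sum_{i+j=2}c_{ij}k_i(w_1)k_j(w_2),\qquad \sigma^2=\phi_v\int\Psi^2\int_{-1}^1\lambda^2.$$

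Since $c_{11}>0$, the constant $\sigma^2$ is positive. It does not depend on the time series.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $Z$ be $\tilde Z$ or $\hat Z$. If $\omega\in\mathbb Z$, assume in addition that $mb\to0$ for $\tilde Z$, and that $m^2b/n\to0$ for $\hat Z$. Then $Z=O_P(\sqrt{1+\Delta})$. If $\Delta\to0$, then*

$$(\operatorname{Re}Z,\operatorname{Im}Z)\xrightarrow{d}N\big(0,\tfrac12\sigma^2I_2\big)\quad\text{for }2\omega\notin\mathbb Z,\qquad Z\xrightarrow{d}N(0,\sigma^2)\quad\text{for }2\omega\in\mathbb Z.$$

The next theorem shows that the factor $\sqrt\Delta$ is attained, up to logarithms.

**Theorem 2.2.** *Fix $A\in(2,4)$ and $v,\omega,k,\lambda$. There is a time series that satisfies Assumption 2.1 and $|\rho_v(h)|\le C(1+|h|)^{-A}$, and has the following property. Let Assumption 2.2 hold, and suppose for some $c>0$ and all large $n$ that*

$$\varepsilon_n\le n^{-c},\qquad \Delta\ge n^c,\qquad\text{and, if }A<3,\quad m^{A+1}\le n^{1-c}.$$

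*Then, for $Z=\tilde Z$, for $Z=\hat Z$, and for every real sequence $z_n$,*

$$\liminf_{n\to\infty}\mathrm P\Big(|\operatorname{Re}Z-z_n|>\frac{\sqrt\Delta}{\log^3n}\Big)\ge\frac14.$$

The additional conditions at frequency zero are needed too.

**Theorem 2.3.** *Let all the $X_t$ and $Y_t$ be independent, let $\omega=0$ and $v_1v_2\ne0$, and let Assumption 2.2 hold. Put*

$$\tau^2=\phi_v\{c_{20}^2\phi(v_2)+c_{02}^2\phi(v_1)\}\int k_2^2>0,$$

*and $\lambda_1=(\int_{-1}^1\lambda)^2$, $\lambda_2=2\int_0^1(\int_x^1\lambda)^2dx$. Then*

$$\frac{\tilde Z}{\sqrt{\sigma^2+\lambda_1\tau^2\,mb}}\xrightarrow{d}N(0,1),\qquad \frac{\hat Z}{\sqrt{\sigma^2+\lambda_2\tau^2\,m^2b/n}}\xrightarrow{d}N(0,1).$$

**Corollary 2.1.**

1. *Let $2<A<4$, $\omega\notin\mathbb Z$, $b=n^{-\beta}$ and $m=\lceil b^{-\kappa}\rceil$, where $\beta,\kappa>0$ and $\beta(6+\kappa)<1$. If $\kappa\notin[\kappa_-,\kappa_+]$, the normal limit of Theorem 2.1 holds for both estimates under Assumption 2.1. If $\kappa_-<\kappa<\kappa_+$, and $\beta\kappa(A+1)<1$ when $A<3$, then no deterministic centring makes $\tilde Z$ or $\hat Z$ tight for the series in Theorem 2.2.*
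2. *Let $A>2$ and $\delta>0$. Under Assumptions 2.1 and 2.2, the condition $m^\delta b\to0$ guarantees the normal limit of $\tilde Z$ at all points and frequencies if and only if $\delta\ge\delta_A/2$.*

*Proof.* The first item follows from (2.3) and Theorems 2.1 and 2.2. If $\delta\ge\delta_A/2$, then $m^\delta b\to0$ implies $mb\to0$ and $mb^{2-4/A}\to0$, so Theorem 2.1 applies. If $\delta<\delta_A/2$, choose $\kappa$ slightly above $2/\delta_A=\min(1,2-4/A)$ with $\kappa\delta<1$, and take $\beta$ small. Apply Theorem 2.3 when $A\ge4$, and the first item when $A<4$. ∎

The value of $\beta$ in this proof can be arbitrarily small. The failure therefore persists if $n$ is required to exceed any fixed power of $m/b$.

## 3 Examples and interpretations

### 3.1 Bivariate Gaussian white noise

Five Gaussian parameters cannot in general match six Taylor coefficients. Lemma 2.1 shows that, off the axes, part of an error in a *marginal* second derivative is absorbed by the fitted correlation.

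This error has order $(nb^5)^{-1/2}$, which is negligible beside the total error $(nb^6)^{-1/2}$ at one lag. It is however common to all the lags, so at $\omega=0$ it is multiplied by $m$ instead of $\sqrt m$. The result is a random peak or trough at frequency zero.

Ranks make the marginal samples deterministic, and this removes the common error. What remains is the effect of the $|h|$ observations omitted at lag $h$, which gives the term $m^2b/n$ in Theorem 2.3.

### 3.2 A time series with local periodic spells

The series in Theorem 2.2 occasionally enters a spell during which it returns periodically to a small neighbourhood of $v$. The switching between a background and a local periodic component resembles the local trigonometric examples of JT23.

**The location:** The function $\Psi$ is continuous and nonzero, and it integrates to zero. Hence there are open intervals $I_1,I_2\subset(-1,1)$ bounded away from $0$, and constants $\theta\in(0,1)$ and $c_0>0$, such that

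$$\Psi(xw)\ge2c_0\qquad\text{for }w\in I_1\times I_2,\ \theta\le x\le1.\tag{3.1}$$

Let $\chi_1,\chi_2$ be smooth densities supported in $I_1,I_2$.

**The pattern:** Let $\mathcal O=\{u\in\mathbb Z:\operatorname{dist}(\omega u,\mathbb Z)\le1/12\}$. This is a set of return times of a rotation, so it has bounded gaps. Moreover, $\cos2\pi\omega(s-t)\ge1/2$ for $s,t\in\mathcal O$.

**The spells:** A *type* is a pair $\iota=(i,j)$ of positive integers. Its scale, length and weight are

$$b_\iota=\theta^i,\qquad r_\iota=2^j,\qquad q_\iota=\eta\,(ij)^{-2}\min(b_\iota^4,r_\iota^{-A}),$$

where $\eta>0$ is a small constant. For each $\iota$ and each $u\in\mathbb Z$, a spell $\{u,\dots,u+r_\iota-1\}$ of type $\iota$ is present with probability $q_\iota/r_\iota$. It carries two fair coins $\xi,\xi'\in\{0,1\}$. A time $t$ is *active* for this spell if this is the only spell that contains $t$, and $t-u\in\mathcal O$.

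**The observations:** For each $t$, draw $X_t^1,Y_t^1$ from $\chi_1,\chi_2$, and draw $X_t^0,Y_t^0$ from the background densities $\phi_1,\phi_2$ defined below. All the random choices are independent. Put $X_t=v_1+b_\iota X_t^1$ if $t$ is active for a spell of type $\iota$ with $\xi=1$, and put $X_t=X_t^0$ otherwise. Define $Y_t$ in the same way, using $v_2$ and $\xi'$.

Let $I_{t,\iota}$ and $I'_{t,\iota}$ indicate that $X_t$ and $Y_t$, respectively, come from a spell of type $\iota$. They have a common mean $p_\iota\le q_\iota$. For $l=1,2$, set

$$\chi_{l,\iota}(x)=b_\iota^{-1}\chi_l\big((x-v_l)/b_\iota\big),\qquad \phi_l=\frac{\phi-\sum_\iota p_\iota\chi_{l,\iota}}{1-\sum_\iota p_\iota}.$$

The sum in the numerator is supported in $[v_l-1,v_l+1]$ and has $C^2$ norm $O(\eta)$. For small $\eta$ the $\phi_l$ are thus densities, and the series is stationary with standard normal margins.

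**Lemma 3.1.** *For small $\eta$, this series satisfies Assumption 2.1. Furthermore, $\sup_h\|g_h-\phi\otimes\phi\|_{C^2}\le C\eta$ and $|\rho_v(h)|\le C(1+|h|)^{-A}$.*

*Proof.* The probability that some spell meets both $(-\infty,0]$ and $[j,\infty)$ is at most $\sum_{r_\iota>j}q_\iota\le Cj^{-A}$. If all such spells are deleted, the observations on the two half-lines become independent. Hence $\alpha(j)\le Cj^{-A}$.

Given the spells and the coins, the observations are independent. Each has a conditional density bounded by a random number $M$ with $\mathrm EM^4\le C(1+\sum q_\iota b_\iota^{-4})\le C$. Hölder's inequality gives the second item of Assumption 2.1.

The same conditioning gives

$$g_h-\phi\otimes\phi=\sum_{\iota,\iota'}\operatorname{Cov}(I_{h,\iota},I'_{0,\iota'})\,(\chi_{1,\iota}-\phi_1)\otimes(\chi_{2,\iota'}-\phi_2).$$

A term with $\iota=\iota'$ has $C^2$ norm at most $Cq_\iota b_\iota^{-4}$. Spells of different types are independent, so any other term has $C^2$ norm at most $Cq_\iota q_{\iota'}b_\iota^{-3}b_{\iota'}^{-3}$. These bounds do not depend on $h$, and their sum is $O(\eta)$. This proves the $C^2$ bound and the equicontinuity. Regularity follows from the openness in Lemma 2.1.

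Each $\chi_{l,\iota}$ vanishes near $v_l$. The Taylor vector of $g_h-\phi\otimes\phi$ is therefore that of $\phi_1\otimes\phi_2$, multiplied by $\operatorname{Cov}(\sum_\iota I_{h,\iota},\sum_\iota I'_{0,\iota})$. The deletion argument bounds this covariance by $C(1+|h|)^{-A}$. Since $R$ is smooth and $R(J^0,0)=0$, the same bound holds for $\rho_v(h)$. ∎

**Why a band appears:** Bounded four-variate densities allow spells of scale $b$ to occupy a fraction of about $b^4$ of the time, and the mixing rate then allows them to have length $r_0$. One such spell contributes about $r_0\min(r_0,m)$ terms of the same sign to the estimate. For $m<r_0$ this grows like $m$, while the background noise grows like $\sqrt m$. For $m>r_0$ the contribution of the spell stops growing, and the background eventually dominates again. When $A<3$, spells longer than $r_0$ delay this recovery.

## 4 Conclusion

Under the stated assumptions, the exponent in (1.1) can be halved, and for known margins this is optimal. At nonzero frequencies, slow mixing excludes only an intermediate band of truncation levels. At frequency zero, the choice between ranks and known margins can determine the rate. Whenever the normal limit of Theorem 2.1 holds, its variance can be computed from $v$, $k$ and $\lambda$ alone.

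Some cases are not settled here. These are the endpoints of the band, and the part of the band where $A<3$ and $m^{A+1}$ is of order $n$ or larger. The proofs do not cover the Gaussian kernel. The example uses only two derivatives, so smoother classes of densities might have a narrower band.

## Appendix A: The proofs of Theorems 2.1–2.3

The following published results are used, together with the inequality $|\operatorname{Cov}(\zeta,\zeta')|\le4\|\zeta\|_\infty\|\zeta'\|_\infty\alpha(j)$ for variables separated by a time gap $j$.

**(R1)** [Rio, 1997, Corollary 1]. Let $W_1,\dots,W_N$ be a row of a centred, square integrable triangular array. Let $Q_j$ be the upper quantile function of $|W_j|$, let $s_j^2=\operatorname{Var}(W_1+\dots+W_j)$, and let $\alpha^{-1}(x)$ be the first lag at which the mixing coefficient of the row is at most $x/2$. If $\max_js_j/s_N$ is bounded and

$$s_N^{-2}\sum_j\int_0^1\alpha^{-1}Q_j^2\min(\alpha^{-1}Q_j/s_N,1)\,dx\to0,$$

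then $\sum_jW_j/s_N\to N(0,1)$ in distribution.

**(R2)** [Rio, 2017, Theorem 6.2, with $r=6$]. Let $\zeta_1,\dots,\zeta_N$ be centred and bounded by a constant, with mixing coefficients at most $Cj^{-A}$. If $s^2\ge\sum_{i,j}|\operatorname{Cov}(\zeta_i,\zeta_j)|$, then for $x\ge1$,

$$\mathrm P\Big(\Big|\sum_i\zeta_i\Big|\ge x\Big)\le C(1+x^2/s^2)^{-3}+CNx^{-A-1}.$$

**(R3)** [Rio, 2017, Theorem 7.2]. For a stationary sequence with a continuous margin and $\alpha(j)\le Cj^{-A}$, $A>1$, the empirical distribution function has uniform error $O_P(n^{-1/2})$.

**(R4)** [Erdős, 1945]. If $\xi_1,\dots,\xi_N$ are independent fair coins and $|x_j|\ge y>0$, then $\sum\xi_jx_j$ lies in a given open interval of length $y$ with probability at most $N^{-1/2}$.

**Notation:** The two *windows* are $[v_1-2b,v_1+2b)$ and $[v_2-2b,v_2+2b)$. *Window functions* $U$ and $V$ are bounded by a fixed constant and vanish outside the first and the second window, respectively. Write $\bar U=U-\int U\,d\Phi$ and

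$$B(a;U,V)=\sum_{s,t=1}^na_{st}\bar U(X_s)\bar V(Y_t),\qquad B^c=B-\mathrm EB.$$

A sequence $(a_h)_{|h|\le m}$ is identified with the array $a_{st}=a_{s-t}$, which is zero for $|s-t|>m$. Its row and column sums are $a_{s\bullet}$ and $a_{\bullet t}$. These equal $a_\bullet=\sum_ha_h$, except within distance $m$ of the ends of the sample.

Put $(c_{ij}(h))=\nabla_JR(J_b[g_h],b)$, $d_n=b\sqrt{nm}$, and

$$a^{ij}_h=b^{2-i-j}c_{ij}(h)\,\lambda(h/m)\,e^{-2\pi\mathrm i\omega h}\frac{n}{n-|h|}.$$

With sums over $i+j\le2$, define

$$\mathcal B=\frac1{d_n}\sum_{i,j}B^c(a^{ij};U_i,V_j),$$

$$\tilde{\mathcal M}=\frac1{d_n}\sum_{i,j}\Big\{\mathrm EV_j(Y_0)\sum_sa^{ij}_{s\bullet}\bar U_i(X_s)+\mathrm EU_i(X_0)\sum_ta^{ij}_{\bullet t}\bar V_j(Y_t)\Big\}.$$

Define $\hat{\mathcal M}$ in the same way, with $a^{ij}_\bullet$ subtracted from the row and column sums. Let $a^*$ be the largest modulus of a sum of $a_h^{ij}$ over an interval of lags.

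**Proposition A.1.** *Under Assumptions 2.1 and 2.2,*

$$\tilde Z=\mathcal B+\tilde{\mathcal M}+o_P(1),\qquad \hat Z=\mathcal B+\hat{\mathcal M}+O_P\big(\varepsilon_n^{1/4}\sqrt\Delta+a^*\sqrt m/n\big)+o_P(1).$$

*Furthermore, $\mathrm E|\tilde{\mathcal M}|^2\le Cb(a^*)^2/m$ and $\mathrm E|\hat{\mathcal M}|^2\le Cb(a^*)^2/n$. One always has $a^*\le Cm$, and $a^*\le C\min(m,r_0)$ if $\omega\notin\mathbb Z$.*

The proof is in Appendix B. The terms $r_0/2\le r\le r_0$ in the definition of $\Delta$ show that $\Delta\ge cb^2r_0\min(m,r_0)^2/m$. Since $\min(m,r_0)^2/m\le r_0$, it follows that

$$b\min(m,r_0)^2/m\le C\sqrt\Delta.\tag{A.1}$$

### A.1 Proof of Theorem 2.1

**Reduction to $\mathcal B$.** If $\omega\notin\mathbb Z$, then $\mathrm E|\tilde{\mathcal M}|^2\le C\sqrt\Delta$ by (A.1). Also $a^*\le Cb^{-2}$, so $\hat{\mathcal M}=o_P(1)$ and $a^*\sqrt m/n\to0$.

If $\omega\in\mathbb Z$, the additional assumptions make the relevant marginal term $o_P(1)$. For $\hat Z$ they also give $m^3/n^2=(m^2b/n)\cdot m/(nb)\to0$.

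Lemma B.2 gives $\mathrm E|\mathcal B|^2\le C(1+\Delta)$, which proves the first assertion. From now on $\Delta\to0$, so $Z=\mathcal B+o_P(1)$.

**The variance.** Fix a complex $z\ne0$, with $z=1$ if $2\omega\in\mathbb Z$. One has $\operatorname{Cov}(U_i(X_0),U_{i'}(X_0))=b\phi(v_1)\int k_ik_{i'}+o(b)$, and similarly for the $V_j$. Lemmas B.1 and B.2 therefore give

$$\operatorname{Var}\operatorname{Re}(z\mathcal B)=\phi_v\int\Psi^2\cdot\frac1m\sum_{|h|\le m}\lambda(h/m)^2\{\operatorname{Re}(ze^{-2\pi\mathrm i\omega h})\}^2+o(1).$$

The limit is $|z|^2\sigma^2/2$ if $2\omega\notin\mathbb Z$, and $\sigma^2$ otherwise.

**The blocks.** Split the index $t$ into $N=\lceil n/m\rceil$ consecutive blocks of length $m$, the last one possibly shorter. This gives

$$\sqrt{n/m}\,\operatorname{Re}(z\mathcal B)=W_1+\dots+W_N,$$

where $W_j$ is $(mb)^{-1}$ times a centred sum of $O(m^2)$ bounded terms. By Lemma B.2, a sum of $j$ of these variables has variance at most $Cj$. In the notation of (R1), it follows that $s_N^2\asymp N$, that $\max_js_j/s_N$ is bounded, and that

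$$Q_j(x)\le C\min(m/b,x^{-1/2}),\qquad \alpha^{-1}(x)\le C(1+x^{-1/A}/m).$$

It is enough to show that, uniformly in $j$,

$$\int_0^1\alpha^{-1}Q_j^2\min(\alpha^{-1}Q_j/\sqrt N,1)\,dx\to0.\tag{A.2}$$

The cases below can be treated along separate subsequences.

Consider first $x<m^{-A}$. If $m>r_0$, bound the minimum by one. This part of the integral is then at most $Cm^{2-A}b^{-2}\le C\Delta$. If $m\le r_0$, it is at most

$$\frac{C}{m^2\sqrt N}\int_0^1x^{-2/A}\min(m/b,x^{-1/2})^3dx\le\frac{Cm^{4/A-1}b^{-1-4/A}}{\sqrt N}\le C\sqrt{\varepsilon_n}\,\Delta.$$

For $x\ge m^{-A}$ the function $\alpha^{-1}$ is bounded. The rest of (A.2) is thus at most $C\,\mathrm E[W_j^2\min(|W_j|/\sqrt N,1)]$. If $m\le b^{-2}$, this tends to zero because $|W_j|\le Cb^{-3}=o(\sqrt N)$. If $m>b^{-2}$, it suffices to prove

$$\lim_{M\to\infty}\limsup_n\max_j\mathrm E[W_j^2;|W_j|>M]=0.\tag{A.3}$$

**Uniform integrability.** Fix $\epsilon>0$. By Lemma B.1 and the continuity of $\lambda$, each array defining $W_j$ can be approximated by $e^{-2\pi\mathrm i\omega(s-t)}$ times a bounded step function. The step function can be supported on at most $C_\epsilon$ rectangles inside $|s-t|\le m$, with total squared error at most $\epsilon m^2$ for large $n$. By Lemma B.2, the resulting mean squared change in $W_j$ is at most $C\epsilon+o(1)$.

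The approximation is a bounded linear combination of boundedly many centred products $\Sigma\Sigma'/(mb)$. Here $\Sigma$ is a sum of $\bar U_i(X_s)\cos2\pi\omega s$ or $\bar U_i(X_s)\sin2\pi\omega s$ over $O(m)$ consecutive times, and $\Sigma'$ is a similar sum for $Y$. It remains to check asymptotic uniform integrability of $\Sigma^4/(mb)^2$.

By (B.1), result (R2) applies with $s^2=Cmb$. For $M\ge2$ it gives

$$\frac{\mathrm E[\Sigma^4;|\Sigma|>M\sqrt{mb}]}{(mb)^2}\le\frac C{M^2}+\frac C{mb^2}\int_{\sqrt{mb}}^{Cm}x^{2-A}dx.$$

If $A>3$, the last term tends to zero, since $mb^2>1$ and $mb\to\infty$. If $A\le3$, use $r_0\le m^{2/A}$ to bound the integral by $C\sum_{r_0\le r\le m}r^{2-A}\le Cmb^2\Delta$. This proves (A.3). The theorem follows from (R1) and the Cramér–Wold device. ∎

### A.2 Proof of Theorem 2.2

Use the series from Section 3.2.

**Reduction.** First, $m^{3/2}/n\to0$. For $A<3$ this follows from $m^{A+1}\le n$. For $A\ge3$, the bound $n^c\le\Delta\le C\log n/(mb^2)$ gives $m^3\le b^{-6}\le n$ for large $n$. Proposition A.1 now gives

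$$\operatorname{Re}Z=S+o_P(\sqrt\Delta/\log^3n),$$

where $S$ is $\operatorname{Re}(\mathcal B+\tilde{\mathcal M})$ or $\operatorname{Re}(\mathcal B+\hat{\mathcal M})$. In both cases

$$d_nS=\sum_{s,t}\Psi_{s-t}(X_s,Y_t)+\sum_sF_s(X_s)+\sum_tF'_t(Y_t),\tag{A.4}$$

where $\Psi_h(x,y)=\operatorname{Re}\sum_{i,j}a_h^{ij}U_i(x)V_j(y)$ and the functions $F_s,F'_t$ are deterministic.

**The relevant type.** Let $r_1=r_0$ if $A\ge3$, and $r_1=\max(r_0,m)$ if $A<3$. Choose the type $\iota$ with $\theta b<b_\iota\le b$ and $r=r_\iota\in[r_1,2r_1)$. The number of spells of this type inside $\{1,\dots,n\}$ is binomial, with mean

$$\nu_n\ge c\,nr^{-A-1}/\log^4n.$$

This tends to infinity, because $r_0^{A+1}\le b^{-6}\le n^{1-c}$ and because of the condition on $m$ when $A<3$. By (2.3),

$$\frac{\nu_n\,r^2\min(r,m)^2}{d_n^2}\ge\frac{c\,r^{1-A}\min(r,m)^2}{mb^2\log^4n}\ge\frac{c\,\Delta}{\log^5n}.\tag{A.5}$$

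By Lemmas 2.1 and 3.1, the $c_{ij}(h)$ are uniformly close to the $c_{ij}$ when $\eta$ is small and $n$ is large. It then follows from (3.1) that

$$\Psi_{s-t}(v_1+b_\iota X^1_s,\,v_2+b_\iota Y^1_t)\ge\tfrac12c_0\,\lambda\big((s-t)/m\big)\tag{A.6}$$

whenever $|s-t|\le m$ and $s,t$ belong to the same translate of $\mathcal O$.

**Good spells.** Given everything except the coins, (A.4) is affine in the coins $\xi$ and affine in the coins $\xi'$. Consider one spell of the chosen type, and let $\Gamma$ be the coefficient of the product of its own two coins. With $x_s=v_1+b_\iota X^1_s$ and $y_t=v_2+b_\iota Y^1_t$,

$$\Gamma=\sum_{s,t\text{ active}}\big\{\Psi_{s-t}(x_s,y_t)-\Psi_{s-t}(X_s^0,y_t)-\Psi_{s-t}(x_s,Y_t^0)+\Psi_{s-t}(X_s^0,Y_t^0)\big\}.$$

Call a time $t$ in the spell *spoiled* if it belongs to another spell, or if $X_t^0$ or $Y_t^0$ lies in its window. For two unspoiled times the last three terms vanish. Since $\mathcal O$ has bounded gaps and $\lambda\ge1/2$ near zero, (A.6) gives

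$$\Gamma\ge\big(c_1r-C_1\cdot\#\{\text{spoiled times}\}\big)\min(r,m),$$

where $c_1,C_1>0$ do not depend on $\eta$.

Call the spell *good* if it has at most $c_1r/(2C_1)$ spoiled times. Given that the spell is present, the expected number of spoiled times is at most $C(\eta+b)r$. Fix $\eta$ so small that, for large $n$, the spell fails to be good with probability at most $1/100$. By Markov's inequality and the law of large numbers for the binomial count, there are then at least $\nu_n/2$ good spells with probability at least $3/4$.

**Anti-concentration.** Condition on everything except the coins of the good spells, and enumerate these spells by $j$. Then

$$S=L_0(\xi')+\sum_j\xi_jL_j(\xi'),$$

where each $L_j$ is affine. The coefficient of $\xi'_j$ in $L_j$ is at least $2y_n$, where $y_n=c_1r\min(r,m)/(4d_n)$.

Flipping $\xi'_j$ shows that $\mathrm P(|L_j|\ge y_n)\ge1/2$. Hence, with probability at least $1/3$, at least a quarter of the $L_j$ satisfy $|L_j|\ge y_n$. Altogether, with probability at least $1/4$ there are at least $\nu_n/8$ such indices.

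On that event, condition also on the $\xi'_j$ and apply (R4). Any given interval of length $o(y_n\sqrt{\nu_n})$ contains $S$ with conditional probability $o(1)$. By (A.5), $y_n\sqrt{\nu_n}\ge c\sqrt\Delta/\log^{5/2}n$. This applies to the interval with centre $z_n$ and length $4\sqrt\Delta/\log^3n$, and the theorem follows. ∎

### A.3 Proof of Theorem 2.3

White noise satisfies Assumption 2.1 with $A=5$. Thus $\Delta\to0$, and Section A.1 gives $\mathcal B\to N(0,\sigma^2)$.

One has $\mathrm EV_j(Y_0)=b\phi(v_2)1\{j=0\}+O(b^2)$, and similarly for the $U_i$. Also $a_h^{ij}=O(b)$ when $i+j<2$. The leading part of each marginal term therefore comes from $(i,j)=(2,0)$ in the sum over $s$, and from $(0,2)$ in the sum over $t$. Riemann sums give

$$\sum_s(a^{20}_{s\bullet})^2\sim c_{20}^2\lambda_1nm^2,\qquad \sum_s(a^{20}_{s\bullet}-a^{20}_\bullet)^2\sim c_{20}^2\lambda_2m^3,$$

and likewise for the column sums of $a^{02}$. Consequently,

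$$\operatorname{Var}\tilde{\mathcal M}\sim\lambda_1\tau^2mb,\qquad \operatorname{Var}\hat{\mathcal M}\sim\lambda_2\tau^2m^2b/n.$$

Both marginal terms are sums of independent variables bounded by $Cmb/d_n$. By Lindeberg's theorem, $\tilde{\mathcal M}$ is asymptotically normal after standardisation, and so is $\hat{\mathcal M}$ when $mb\to\infty$. Passing to subsequences, assume that $mb$ and $m^2b/n$ converge in $[0,\infty]$.

For $\hat Z$, the remainder $m^{3/2}/n$ is $o(\sqrt{m^2b/n})$. If $m^2b/n\to0$, the claim follows from Theorem 2.1. Otherwise $mb\to\infty$. The term $\hat{\mathcal M}$ involves only the first and last $m$ observations, and the terms of $\mathcal B$ that involve those observations have total variance $O(m/n)$. Hence $\mathcal B$ and the standardised $\hat{\mathcal M}$ are asymptotically independent, and the claim follows.

For $\tilde Z$, the term $\tilde{\mathcal M}$ dominates if $mb\to\infty$. If $mb$ is bounded, then $m^2b/n\to0$ and

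$$\tilde Z=\hat Z+(\tilde{\mathcal M}-\hat{\mathcal M})+o_P(1).$$

Here $\hat Z$ is a function of the ranks, and $\tilde{\mathcal M}-\hat{\mathcal M}$ is a function of the order statistics. The two are independent, which completes the proof. ∎

## Appendix B: The underlying asymptotic results

Assumptions 2.1 and 2.2 hold throughout this appendix.

### B.1 The lagged densities

Write $J_h=J_b[g_h]$, $J_\infty=J_b[\phi\otimes\phi]$ and $(c_{ij}(\infty))=\nabla_JR(J_\infty,b)$.

**Lemma B.1.** *On a neighbourhood of $v$, one has $|g_h-\phi\otimes\phi|\le C(1+|h|)^{-A/2}$. For small $b$, the function $R(\cdot,b)$ has uniformly bounded first and second derivatives on balls of a fixed radius around the $J_h$. Furthermore, $c_{ij}(h)\to c_{ij}$ as $b\to0$ and $|h|\to\infty$, and*

$$|c_{ij}(h)-c_{ij}(\infty)|\le C\min\{1,(r_0/|h|)^A\}.$$

*Proof.* The average of $g_h-\phi\otimes\phi$ over a square of side $\epsilon$ is at most $\alpha(|h|)\epsilon^{-2}$ in modulus. It differs from the value at the centre by at most $C\epsilon^2$. Take $\epsilon=c(1+|h|)^{-A/4}$ to get the first bound.

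By the Arzelà–Ascoli theorem, the Taylor vectors of the $g_h$ then converge to $J^0$. Together with $J^0$ they form a compact set of regular vectors. By equicontinuity, $J_h$ converges to the Taylor vector of $g_h$ uniformly in $h$. Lemma 2.1 now gives the bounds on the derivatives and the convergence of $c_{ij}(h)$. The last claim follows from $|J_h-J_\infty|\le Cb^{-4}\alpha(|h|)$. ∎

### B.2 Covariances of the bilinear forms

Window functions of two distinct observations at time distance $j$ have covariance at most $C\min\{b^2,(1+j)^{-A}\}$ in modulus. The sum of these bounds is $O(b^{2-2/A})=o(b)$. In particular,

$$\sum_{j\in\mathbb Z}|\operatorname{Cov}(U(X_0),U(X_j))|\le Cb,\tag{B.1}$$

and the same holds for $Y$. Lemma B.1 also gives, with $L^1$ norms taken with respect to Lebesgue measure,

$$|\operatorname{Cov}(U(X_h),V(Y_0))|\le C(1+|h|)^{-A/2}\|U\|_1\|V\|_1.\tag{B.2}$$

**Lemma B.2.** *Let $U,U',V,V'$ be window functions. Let $a,a'$ be bounded real arrays that vanish unless $|s-t|\le m$ and $t\in\mathcal T$, where $\mathcal T\subset\{1,\dots,n\}$. Then $\operatorname{Cov}\big(B(a;U,V),B(a';U',V')\big)$ differs from*

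$$\operatorname{Cov}\big(U(X_0),U'(X_0)\big)\operatorname{Cov}\big(V(Y_0),V'(Y_0)\big)\sum_{s,t}a_{st}a'_{st}$$

*by at most $C|\mathcal T|mb^2\big(\Delta+\sqrt\Delta+b^{1-2/A}+1/m\big)$. Furthermore, uniformly in $h$, the sum of $U(X_{t+h})V(Y_t)$ over the observed pairs has variance at most $Cnb^2$.*

*Proof.* The covariance of $\bar U(X_s)\bar V(Y_t)$ and $\bar U'(X_{s'})\bar V'(Y_{t'})$ is the sum of two products of covariances and a fourth cumulant. The product that pairs $X$ with $X$ gives the stated main term when $s=s'$ and $t=t'$. All the other products contribute at most $C|\mathcal T|mb^{3-2/A}$.

For the cumulants, put $r=\max(|s-t|,|s'-t'|,|t-t'|)$, and let $p$ be the number of distinct variables among $X_s,X_{s'},Y_t,Y_{t'}$. The expression of a cumulant by moments gives the bound $Cb^p$. If $r\ge1$, the ordered times have a gap of at least $r/3$, and mixing gives the bound $Cr^{-A}$. Fix $t\in\mathcal T$ and consider three cases.

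- If $p=4$, there are at most $C\min(r,m)^2$ choices of $(s,s',t')$ for each $r\ge1$. Their total contribution is at most $Cmb^2\Delta$.
- If $p=3$, then $1\le r\le2m$, and there are at most $Cr$ choices. By (A.1), their total contribution is at most
$$C\sum_{r\le2m}r\min(b^3,r^{-A})\le Cb^3\min(m,r_0)^2\le Cmb^2\sqrt\Delta.$$
- If $p=2$, the cumulant is $\operatorname{Cov}\big(\bar U\bar U'(X_s),\bar V\bar V'(Y_t)\big)$ minus two products of cross-covariances. Each of $\bar U\bar U'$ and $\bar V\bar V'$ is a constant plus a window function. By (B.2), the sum over $s$ is at most $Cb^2$.

This proves the first assertion.

For a single lag, the same expansion gives $Cnb^2$ from the products of covariances and from the cumulants with $t=t'$. The other cumulants give at most $Cn\sum_j\min(b^4,j^{-A})\le Cnb^2$. Passing from $\bar U\bar V$ to $UV$ adds linear terms, whose variance is at most $Cnb^3$ by (B.1). ∎

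### B.3 Proof of Proposition A.1

The bounds on the marginal terms follow from (B.1), since window functions have means of order $b$. The bound $a^*\le Cm$ is immediate. If $\omega\notin\mathbb Z$ and $c_{ij}(h)$ is replaced by $c_{ij}(\infty)$, summation by parts shows that the interval sums are bounded. By Lemma B.1, the replacement changes them by at most $C\min(m,r_0)$.

**Linearisation.** Let $\tilde J_h$ and $\hat J_h$ be the known-margins and rank versions of $J_h$. Lemma B.2 gives $\mathrm E|\tilde J_h-J_h|^2\le C/(nb^6)$.

Fix $U=U_i$, $V=V_j$ and $a=a^{ij}$. Put

$$\hat F(x)=\frac{\#\{t\le n:X_t\le x\}}{n+1},\qquad \hat U=U\circ\Phi^{-1}\circ\hat F,\qquad D=\hat U-U,$$

with $U(-\infty)=0$. Define $\hat V$ and $D'$ in the same way from the $Y_t$.

The function $U\circ\Phi^{-1}$ has Lipschitz constant $O(1/b)$ and bounded total variation. By (R3),

$$\|D\|_\infty+\|D'\|_\infty=O_P\big(1/(b\sqrt n)\big).\tag{B.3}$$

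Since $b\sqrt n\to\infty$, both $D$ and $D'$ vanish outside their windows with probability tending to one. The rest of the argument takes place on that event.

The fraction of lag-$h$ pairs in the product of the two windows has second moment at most $Cb^4$, by Lemma B.2. The difference $|\hat J_h-\tilde J_h|$ is at most this fraction times $Cb^{-4}(\|D\|_\infty+\|D'\|_\infty)$. Hence

$$\sum_{|h|\le m}\big(|\tilde J_h-J_h|^2+|\hat J_h-J_h|^2\big)=O_P(\varepsilon_n).$$

With probability tending to one, all these vectors thus lie in the balls of Lemma B.1.

Write $T(U,V)=\sum_{s,t}a_{st}U(X_s)V(Y_t)$. Taylor's formula shows that, up to $O_P(\sqrt{\varepsilon_n})$, the variable $\tilde Z$ is the sum over $i+j\le2$ of $\{T(U,V)-\mathrm ET(U,V)\}/d_n$. The same holds for $\hat Z$ with $\{T(\hat U,\hat V)-\mathrm ET(U,V)\}/d_n$. Centring $U$ and $V$ gives the expansion of $\tilde Z$.

**The marginal part of the rank statistic.** Let $u,u',\hat u,\hat u'$ be the integrals of $U,V,\hat U,\hat V$ with respect to $\Phi$. By (B.3), both $\hat u-u$ and $\hat u'-u'$ are $O_P(n^{-1/2})$. Direct expansion gives

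$$\begin{aligned}T(\hat U,\hat V)={}&B(a;\hat U,\hat V)+\hat u'\sum_sa_{s\bullet}\{\hat U(X_s)-u\}+\hat u\sum_ta_{\bullet t}\{\hat V(Y_t)-u'\}\\&+\{uu'-(\hat u-u)(\hat u'-u')\}\sum_{s,t}a_{st},\end{aligned}$$

whereas $\mathrm ET(U,V)=\mathrm EB(a;U,V)+uu'\sum a_{st}$. The term with $(\hat u-u)(\hat u'-u')$ is $O_P(m)=o_P(d_n)$.

There are almost surely no ties, so $\sum_s\hat U(X_s)$ is a Riemann sum of $U\circ\Phi^{-1}$ and equals $nu+O(1)$. Therefore

$$\sum_sa_{s\bullet}\{\hat U(X_s)-u\}=O(m)+\sum_s(a_{s\bullet}-a_\bullet)\bar U(X_s)+\sum_s(a_{s\bullet}-a_\bullet)D(X_s).$$

Multiply by $\hat u'/d_n$. The first term becomes $O_P(\sqrt{m/n})$. The second gives the corresponding part of $\hat{\mathcal M}$, with an error $O_P(m/(n\sqrt b))=o_P(1)$. The third has $O_P(mb)$ nonzero summands, so by (B.3) it becomes $O_P(a^*\sqrt m/n)$. The sum over $t$ is treated in the same way.

**The bilinear part of the rank statistic.** It remains to prove

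$$B(a;\hat U,\hat V)-B(a;U,V)=O_P\big(d_n\varepsilon_n^{1/4}\sqrt{1+\Delta}\big)+o_P(d_n).\tag{B.4}$$

Divide each window into $q=\lceil\sqrt{nm}/b\rceil$ cells of width $w=4b/q$, with indicators $1_l$ and $1'_l$. Let $D_\circ$ and $D'_\circ$ be the step functions that agree with $D$ and $D'$ at the left endpoints of the cells.

Let $N_l$ be the number of $X_s$ in cell $l$. On that cell, $|D-D_\circ|\le Cb^{-1}(w+N_l/n)$. The density bounds give $\mathrm EN_l\le Cnw$ and $\mathrm EN_l^2\le C(nw+n^2w^2)$. Hence

$$\sum_s|D-D_\circ|(X_s)+n\int|D-D_\circ|\,d\Phi=O_P(1+nw),$$

and likewise for $D'$. Replacing $\hat U$ and $\hat V$ by $U+D_\circ$ and $V+D'_\circ$ thus changes $B$ by

$$O_P(m+mnw)=O_P(m+bd_n)=o_P(d_n).$$

For any choice of signs, $\sum_l\pm1_l$ is a window function. Apply Lemma B.2 to such functions and average over independent uniform signs. This gives

$$\mathrm E\sum_l|B^c(a;1_l,V)|^2+\mathrm E\sum_l|B^c(a;U,1'_l)|^2+\mathrm E\sum_{l,l'}|B^c(a;1_l,1'_{l'})|^2\le Cd_n^2(1+\Delta).$$

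By (B.3), the coefficient vectors of $D_\circ$ and $D'_\circ$ have Euclidean norm $O_P(\sqrt q/(b\sqrt n))=O_P(\varepsilon_n^{1/4})$.

Now expand $B(a;D_\circ,V)$, $B(a;U,D'_\circ)$ and $B(a;D_\circ,D'_\circ)$ over the cells, and write each term as $B^c+\mathrm EB$. By the Cauchy–Schwarz inequality, the centred terms contribute $O_P(d_n\varepsilon_n^{1/4}\sqrt{1+\Delta})$. By (B.2), the moduli of the expectations sum to at most $Cnb^2$. Together with (B.3), this shows that the expectations contribute $O_P(b\sqrt n)=o_P(d_n)$. This proves (B.4), and the proposition. ∎
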